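\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{myDef}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dF}{d_{\cF_d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}

\title{Convergence of Hybrid-Loss GAN with a Single Variance Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) can use an estimate of the behavior density
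to decide which actions are safe. The CPED method of Zhang, Zhang, Wang and Jing
obtains this estimate from a GAN whose loss includes a likelihood term. Their
main theorem states that, over Sobolev classes, the estimate converges at rate
$n^{-1/2}$ in both the adversarial metric and the Kullback--Leibler (KL)
divergence. Their proof relies on the metric entropy of Sobolev balls and on two
applications of a maximal inequality for empirical processes. We prove the same
theorem without either tool. The sum of the two errors is controlled by one
explicit statistic, whose second moment follows from the variance of a sample
mean and a geometric series. The proof is self-contained and gives a
finite-sample bound with explicit constants.
\end{abstract}

\section{Introduction}

An offline RL agent learns from a fixed dataset, so it cannot check the value of
an action that the data do not cover \citep{levine2020}. Policy control methods
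respond by allowing only actions that the behavior policy could have taken
\citep{kumar2019,wu2022}. Such a rule needs a model of the behavior density.

Constrained Policy optimization with Explicit Behavior density (CPED), due to
\citet{zhang2023}, takes this model to be a Flow-GAN \citep{grover2018}, which
minimizes an adversarial loss plus a negative log-likelihood. The main theorem
of that paper (Theorem 4.1 there, stated formally as Theorem A.1) gives the rate
$O_\PP(n^{-1/2})$ for the minimizer, both in the integral probability metric
(IPM) of the discriminators and in KL divergence. Its policy guarantees are built
on this result.

The original proof, which is the only one we know, treats the discriminators and
the log-likelihood ratios as index sets of two empirical processes. Each process
is bounded by Lemma 5.11 of \citet{geer2000}. That lemma rests on chaining, and
applying it requires a theorem on the metric entropy of Sobolev balls. The KL
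rate and the IPM rate are then extracted one after the other.

In this work, we use the fact that both index sets are bounded subsets of one
Hilbert space, on which the sampling error is a linear functional. The norm of
this functional controls both processes. Its square is a weighted sum of squared
centered sample means, so its expectation can be computed directly. This has
three benefits.
\begin{itemize}
\item The proof needs no covering numbers, chaining, symmetrization or
exponential inequalities. It does not invoke the Sobolev embedding theorem
either.
\item One inequality gives both rates. It holds for every sample size and every
likelihood weight.
\item The empirical measure and its wavelet regularizations are covered together,
with an explicit sufficient truncation level.
\end{itemize}
The complete proof is in Appendix \ref{app:gan}. We also record short proofs of
the two policy guarantees of CPED, formulated for a support constraint.

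\section{Related Work}

\textbf{Density Estimation under Adversarial Losses.}
\citet{liang2021}, \citet{singh2018} and \citet{uppal2019} obtain IPM rates over
Sobolev and Besov classes. In particular, \citet[Theorem 1 and Corollary
2]{singh2018} bound the error of a series estimator through its coefficients,
and reach the rate $n^{-1/2}$ under a summability condition like the one below.
The losses in these results have no likelihood term. We keep two elementary steps
from this literature and from \citet{zhang2023}: comparing the loss at the
minimizer with the loss at the truth, and splitting the error of a series
estimator into noise and bias.

\textbf{Hilbert Space Bounds for Empirical Measures.}
It is classical that empirical processes on Sobolev balls and other ellipsoids
can be studied by Hilbert space methods \citep{marcus1985,dudley1987}. The second
moment calculation is standard for kernel mean embeddings, and
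\citet[Proposition 2.2]{iyer2025} record it for negative Sobolev norms. The
closest argument to ours is the analysis of minimum maximum-mean-discrepancy
estimators by \citet{briol2019} and \citet[Theorem 3.1]{cherief2022}, which
combines that calculation with the triangle inequality. We claim none of these
tools as new. Our contribution is to notice that the same statistic also bounds
the likelihood term, so that they suffice for the whole hybrid-loss theorem.

\textbf{Support-Constrained Policy Iteration.}
Bellman operators restricted to the behavior support, or to a superlevel set of
the behavior density, are studied by \citet{kumar2019} and \citet{wu2022}. The
argument in Appendix \ref{app:rl} is the textbook analysis of policy iteration
\citep{puterman1994,agarwal2019}.

\section{Density-Constrained Offline RL Framework}

\subsection{Problem Settings}

Consider a Markov decision process (MDP) with state-action space
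$\Omega=\cS\times\cA=[0,1]^d$, transition kernel $T$, bounded measurable reward
$r$ and discount factor $\gamma\in(0,1)$. The observed pairs $X_1,\dots,X_n$ are
independent with law $\mu^*$ and Lebesgue density $p^*$. The behavior policy is
the conditional law of the action given the state.

\begin{myDef}[Offline MDP]\label{def:mdp}
For a continuous density $p$, let $\cA_p(s)$ be the closure of
$\{a:p(s,a)>0\}$. The offline MDP has states
$\mathscr S=\{s:\cA_{p^*}(s)\neq\emptyset\}$ and admissible actions
$\cA_{p^*}(s)$. Its transitions are assumed to stay in $\mathscr S$.
\end{myDef}

The MDP structure is used only in Section \ref{sec:rl}. The main theorem concerns
any independent, identically distributed sample in $[0,1]^d$.

\subsection{Behavior Density Estimation with the Hybrid Loss}

Write $\rho(h)=\int_\Omega h\,{\rm d}\rho$ for a finite signed measure $\rho$,
and let $\hat\mu_n=n^{-1}\sum_i\delta_{X_i}$. A nonempty discriminator class
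$\cF_d=-\cF_d$ defines the IPM
\[
\dF(\rho_1,\rho_2)=\sup_{f\in\cF_d}\{\rho_1(f)-\rho_2(f)\},
\]
which is nonnegative, symmetric and obeys the triangle inequality. Let $\cQ_g$
be a generator class of probability measures $\mu$, each identified with its
density $p$. For $\lambda>0$, the estimator is any
\begin{equation}\label{eq:est}
\mu_n\in\argmin_{\mu\in\cQ_g}
\big\{\dF(\mu,\tilde\mu_n)-\lambda\,\hat\mu_n(\log p)\big\},
\end{equation}
and $p_n$ denotes its density. Here $\tilde\mu_n$ is a preliminary estimate of
$\mu^*$. The proof of \citet{zhang2023} takes it to be the wavelet series
estimator truncated at level $M$, and lets $M\to\infty$.

\section{Theoretical Analysis}

Section \ref{sec:gan} states the main theorem, and Section \ref{sec:rl} turns to
the learned policy.

\subsection{Convergence of the Hybrid-Loss Estimator}\label{sec:gan}

We begin with an informal statement. Appendix \ref{app:gan} contains the precise
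hypotheses, which are those of \citet{zhang2023}, and the proof.

\begin{thm}[Informal]\label{thm:informal}
Let $p^*\in\cQ_g$, and let the generators, the discriminators and the ratios
$\log(p/p^*)$ lie in Sobolev balls of smoothness greater than $d/2$. For fixed
$\lambda>0$,
\[
\dF(\mu^*,\mu_n)+\lambda\,\KL(\mu^*\|\mu_n)=O_\PP(n^{-1/2}).
\]
\end{thm}

The mechanism is easiest to see when $\tilde\mu_n=\hat\mu_n$. Optimality of
$\mu_n$ and the triangle inequality bound the left side by
\[
2\sup_{f\in\cF_d}(\hat\mu_n-\mu^*)(f)
+\lambda\,(\hat\mu_n-\mu^*)\Big(\log\frac{p_n}{p^*}\Big).
\]
Both terms apply $\hat\mu_n-\mu^*$ to functions of bounded Sobolev norm. Both are
therefore at most a constant times the dual norm $Z$ of $\hat\mu_n-\mu^*$, and
$\EE Z^2=O(1/n)$.

\begin{remark}
The formal theorem allows any $\tilde\mu_n$ with IPM error $O_\PP(n^{-1/2})$, and
it proves this property for the wavelet estimator. Some accuracy of $\tilde\mu_n$
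is necessary. If $\cQ_g=\{\mu^*,\mu'\}$, $\tilde\mu_n=\mu'$ and
$\lambda\KL(\mu^*\|\mu')<\dF(\mu^*,\mu')$, then by the law of large numbers
Eq.~\ref{eq:est} eventually selects $\mu'$.
\end{remark}

\subsection{Convergence of the Constrained Policy}\label{sec:rl}

For a bounded measurable $V$ on $\mathscr S$ and an admissible policy $\pi$, put
$Q_V(s,a)=r(s,a)+\gamma\int V(s')\,T({\rm d}s'|s,a)$ and
\[
\cB^\pi V(s)=\int Q_V(s,a)\,\pi({\rm d}a|s),\qquad
\cB V(s)=\sup_{a\in\cA_{p^*}(s)}Q_V(s,a).
\]
Let $V^\pi$ be the fixed point of $\cB^\pi$, and let $Q^\pi=Q_{V^\pi}$. Call $\pi$
\emph{$p_n$-greedy} for $Q$ if each $\pi(\cdot|s)$ is concentrated on the
maximizers of $Q(s,\cdot)$ over $\cA_{p_n}(s)$. As is implicit in
\citet{zhang2023}, we assume that the greedy policies below exist and that
$V^*=\cB V^*$ has a bounded measurable solution. Put $Q^*=Q_{V^*}$.

The next two statements are our precise formulations of Theorems 4.2 and 4.3 of
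that paper, whose policies are constrained to the behavior support. Both are
proved in Appendix \ref{app:rl}.

\begin{thm}\label{thm:opt}
Under the hypotheses of Theorem \ref{thm:main}, every policy $\pi$ that is
$p_n$-greedy for $Q^*$ satisfies $Q^\pi=Q^*$.
\end{thm}

\begin{thm}\label{thm:iter}
Under the same hypotheses, let $\pi_0(\cdot|s)$ be concentrated on
$\cA_{p_n}(s)$, and let $\pi_{k+1}$ be $p_n$-greedy for $Q^{\pi_k}$. Then
\[
\|V^{\pi_{k+1}}-V^*\|_\infty\le\gamma^{k+1}\|V^{\pi_0}-V^*\|_\infty .
\]
\end{thm}

\begin{remark}\label{rem:threshold}
These conclusions hold for every $n$, because the hypotheses already force all
generators to share the support of $p^*$. They do not extend to the constraint
$-\log p_n<\epsilon$ with fixed $\epsilon$. For example, take $d=2$,
$p_n=p^*=3/2-a$, $r(s,a)=a$ and $\epsilon=0$. The constraint forces $a<1/2$, so
every policy obeying it has value at most $V^*/2$.
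\end{remark}

\section{Conclusion and Future Work}

Both convergence rates of the hybrid-loss GAN follow from one comparison of
losses and one variance computation. The Sobolev bound on the log-likelihood
ratios is what allows the two parts of the loss to be treated alike. It also
excludes generators with the wrong support, which are a central concern in
offline RL. It would be useful to have an equally short analysis that admits such
generators, together with a policy guarantee for a density threshold that shrinks
with $n$.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2019)]{agarwal2019}
Agarwal, A., Jiang, N., and Kakade, S.~M. (2019).
\newblock {\em Reinforcement Learning: Theory and Algorithms}. Monograph draft.

\bibitem[Briol et~al.(2019)]{briol2019}
Briol, F.-X., Barp, A., Duncan, A.~B., and Girolami, M. (2019).
\newblock Statistical inference for generative models with maximum mean
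discrepancy. arXiv:1906.05944.

\bibitem[Ch\'erief-Abdellatif and Alquier(2022)]{cherief2022}
Ch\'erief-Abdellatif, B.-E. and Alquier, P. (2022).
\newblock Finite sample properties of parametric MMD estimation: robustness to
misspecification and dependence. {\em Bernoulli}, 28(1). arXiv:1912.05737.

\bibitem[Cohen et~al.(1993)]{cohen1993}
Cohen, A., Daubechies, I., and Vial, P. (1993).
\newblock Wavelets on the interval and fast wavelet transforms.
{\em Applied and Computational Harmonic Analysis}, 1(1):54--81.

\bibitem[Dudley(1987)]{dudley1987}
Dudley, R.~M. (1987).
\newblock Universal Donsker classes and metric entropy.
{\em The Annals of Probability}, 15(4):1306--1326.

\bibitem[Grover et~al.(2018)]{grover2018}
Grover, A., Dhar, M., and Ermon, S. (2018).
\newblock Flow-GAN: Combining maximum likelihood and adversarial learning in
generative models. In {\em AAAI Conference on Artificial Intelligence}.

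\bibitem[Iyer and Venkatraman(2025)]{iyer2025}
Iyer, G. and Venkatraman, R. (2025).
\newblock Convergence of empirical measures for i.i.d.\ samples in
$W^{-\alpha,p}$. arXiv:2512.17794.

\bibitem[Kumar et~al.(2019)]{kumar2019}
Kumar, A., Fu, J., Tucker, G., and Levine, S. (2019).
\newblock Stabilizing off-policy Q-learning via bootstrapping error reduction.
In {\em Advances in Neural Information Processing Systems}, 32.

\bibitem[Levine et~al.(2020)]{levine2020}
Levine, S., Kumar, A., Tucker, G., and Fu, J. (2020).
\newblock Offline reinforcement learning: Tutorial, review, and perspectives on
open problems. arXiv:2005.01643.

\bibitem[Liang(2021)]{liang2021}
Liang, T. (2021).
\newblock How well generative adversarial networks learn distributions.
{\em Journal of Machine Learning Research}, 22. arXiv:1811.03179.

\bibitem[Marcus(1985)]{marcus1985}
Marcus, D.~J. (1985).
\newblock Relationships between Donsker classes and Sobolev spaces.
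{\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
69:323--330.

\bibitem[Puterman(1994)]{puterman1994}
Puterman, M.~L. (1994).
\newblock {\em Markov Decision Processes}. Wiley.

\bibitem[Singh et~al.(2018)]{singh2018}
Singh, S., Uppal, A., Li, B., Li, C.-L., Zaheer, M., and P\'oczos, B. (2018).
\newblock Nonparametric density estimation under adversarial losses.
In {\em Advances in Neural Information Processing Systems}, 31. arXiv:1805.08836.

\bibitem[Uppal et~al.(2019)]{uppal2019}
Uppal, A., Singh, S., and P\'oczos, B. (2019).
\newblock Nonparametric density estimation \& convergence rates for GANs under
Besov IPM losses. In {\em Advances in Neural Information Processing Systems}, 32.
arXiv:1902.03511.

\bibitem[van~de Geer(2000)]{geer2000}
van~de Geer, S. (2000).
\newblock {\em Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem[Wu et~al.(2022)]{wu2022}
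Wu, J., Wu, H., Qiu, Z., Wang, J., and Long, M. (2022).
\newblock Supported policy optimization for offline reinforcement learning.
arXiv:2202.06239.

\bibitem[Zhang et~al.(2023)]{zhang2023}
Zhang, J., Zhang, C., Wang, W., and Jing, B.-Y. (2023).
\newblock Constrained policy optimization with explicit behavior density for
offline reinforcement learning. arXiv:2301.12130.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Convergence of the hybrid-loss estimator}\label{app:gan}

As in \citet{zhang2023}, Sobolev spaces are defined by wavelet coefficients. Fix
an orthonormal basis $\{\phi_{j,\ell}\}$ of $L_2(\Omega)$ made of continuous
functions, finitely many at each level $j\ge0$, such that
$\sum_\ell\phi_{j,\ell}(x)^2\le A2^{jd}$ for a constant $A$ and all $j,x$. The
usual compactly supported wavelets on the cube \citep{cohen1993} qualify: those
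of level $j$ have size $O(2^{jd/2})$, and only $O(1)$ of them are nonzero at any
point. We use nothing else about the basis. With
$h_{j,\ell}=\langle h,\phi_{j,\ell}\rangle_{L_2}$, set
\[
\|h\|_{\cW^m}^2=\sum_{j,\ell}4^{jm}h_{j,\ell}^2,\qquad
\cW^m(R)=\{h\in L_2(\Omega):\|h\|_{\cW^m}\le R\}.
\]
These norms increase with $m$. Let $P_M$ be the orthogonal projection onto the
levels $j\le M$. It does not increase any of the norms, and
$\|h-P_Mh\|_{L_2}\le2^{-Mm}\|h\|_{\cW^m}$.

For $m>d/2$, summing a geometric series gives
\begin{equation}\label{eq:kappa}
\sum_{j,\ell}4^{-jm}\phi_{j,\ell}(x)^2\le\frac{A}{1-2^{d-2m}}=:\kappa_m^2
\qquad(x\in\Omega).
\end{equation}
By Cauchy--Schwarz, the levels $j>M$ of the series
$\sum h_{j,\ell}\phi_{j,\ell}(x)$ contribute at most
$\kappa_m\|h-P_Mh\|_{\cW^m}$. Thus the series converges uniformly for
$h\in\cW^m(R)$, and we identify $h$ with its continuous sum.

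Finally, the wavelet estimator $\hat\mu_{n,M}$ is the signed measure with density
$\sum_{j\le M}\sum_\ell\hat\mu_n(\phi_{j,\ell})\phi_{j,\ell}$, so that
$\hat\mu_{n,M}(h)=\hat\mu_n(P_Mh)$. We allow $M=\infty$, in which case $P_M$ is
the identity and $\hat\mu_{n,M}=\hat\mu_n$.

\begin{thm}\label{thm:main}
Let $\lambda>0$ and $m=\min(m_1,m_2)>d/2$. Assume that
$p^*\in\cQ_g\subset\cW^{m_1}(R_1)$ and $\cF_d=-\cF_d\subset\cW^{m_2}(R_2)$.
Assume also that every $p\in\cQ_g$ has $\log(p/p^*)\in\cW^{m_1}(R_3)$, meaning
that $p=p^*e^g$ for some $g\in\cW^{m_1}(R_3)$. Then there is a statistic $Z\ge0$
with $\EE Z^2\le\kappa_m^2/n$ such that, almost surely, for every $\tilde\mu_n$,
every minimizer $\mu_n$ in Eq.~\ref{eq:est} and every $M\le\infty$,
\begin{align}
\dF(\mu^*,\mu_n)+\lambda\,\KL(\mu^*\|\mu_n)
 &\le2\,\dF(\mu^*,\tilde\mu_n)+\lambda R_3Z,\label{eq:main}\\
\dF(\mu^*,\hat\mu_{n,M})&\le R_2Z+R_1R_2\,2^{-M(m_1+m_2)}.\label{eq:pilot}
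\end{align}
In particular, for fixed $\lambda$,
\[
\dF(\mu^*,\mu_n)=O_\PP(n^{-1/2}),\qquad\KL(\mu^*\|\mu_n)=O_\PP(n^{-1/2})
\]
whenever $\tilde\mu_n=\hat\mu_{n,M}$ with
$\frac{\log_2n}{2(m_1+m_2)}\le M\le\infty$, and more generally whenever
$\dF(\mu^*,\tilde\mu_n)=O_\PP(n^{-1/2})$.
\end{thm}

\begin{proof}
\emph{The statistic.} Put $\Delta=\hat\mu_n-\mu^*$ and
$Z^2=\sum_{j,\ell}4^{-jm}\Delta(\phi_{j,\ell})^2$. Each $\Delta(\phi_{j,\ell})$ is
a centered sample mean, so Eq.~\ref{eq:kappa} gives
\[
\EE Z^2=\frac1n\sum_{j,\ell}4^{-jm}\Var\phi_{j,\ell}(X_1)\le\frac{\kappa_m^2}{n}.
\]
Integrating the series of $h$ term by term and applying Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|\Delta(h)|=\Big|\sum_{j,\ell}h_{j,\ell}\,\Delta(\phi_{j,\ell})\Big|
\le\|h\|_{\cW^m}\,Z .
\end{equation}
This holds for every sample and every $h$ of finite norm, so $h$ may depend on
the data.

\emph{The minimizer.} Write $p_n=p^*e^g$ with $g\in\cW^{m_1}(R_3)$, so that
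$\KL(\mu^*\|\mu_n)=-\mu^*(g)$. The loss at $\mu_n$ is at most the loss at
$\mu^*$. Almost surely all $p^*(X_i)$ are positive, so we may cancel
$\lambda\hat\mu_n(\log p^*)$ to get
\[
\dF(\mu_n,\tilde\mu_n)\le\dF(\mu^*,\tilde\mu_n)+\lambda\,\hat\mu_n(g).
\]
Add $\dF(\mu^*,\tilde\mu_n)-\lambda\mu^*(g)$ to both sides and use the triangle
inequality:
\[
\dF(\mu^*,\mu_n)+\lambda\,\KL(\mu^*\|\mu_n)
\le2\,\dF(\mu^*,\tilde\mu_n)+\lambda\,\Delta(g).
\]
Since $\Delta(g)\le R_3Z$ by Eq.~\ref{eq:cs}, this proves Eq.~\ref{eq:main}.

\emph{The wavelet estimator.} For $f\in\cF_d$, orthogonality gives
\[
(\hat\mu_{n,M}-\mu^*)(f)=\Delta(P_Mf)-\langle f-P_Mf,\;p^*-P_Mp^*\rangle_{L_2}.
\]
In absolute value, the first term is at most $R_2Z$ by Eq.~\ref{eq:cs}, and the
second is at most $R_22^{-Mm_2}\cdot R_12^{-Mm_1}$ by Cauchy--Schwarz. This proves
Eq.~\ref{eq:pilot}.

The rates follow because $Z=O_\PP(n^{-1/2})$ by Markov's inequality, and both
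terms on the left of Eq.~\ref{eq:main} are nonnegative.
\end{proof}

\begin{remark}
For $\tilde\mu_n=\hat\mu_{n,M}$ with $M$ in the stated range, the proof shows
that with probability at least $1-\delta$ every minimizer satisfies
\[
\dF(\mu^*,\mu_n)+\lambda\,\KL(\mu^*\|\mu_n)
\le\frac{(2R_2+\lambda R_3)\,\kappa_m\,\delta^{-1/2}+2R_1R_2}{\sqrt n}.
\]
Up to a null set, the event used is $\{Z^2\le\kappa_m^2/(n\delta)\}$. Hence no
measurable choice of $\mu_n$ is needed, and $\lambda$ and $M$ may depend on the
data. The symmetry of $\cQ_g$ assumed by \citet{zhang2023} is not used.
\end{remark}

\begin{remark}
We use the standard normalization of the wavelets and the standard weight
$4^{jm}$. The norm printed in \citet{zhang2023} has weight $2^{jdm}$, which is our
norm of index $dm/2$. Theorem \ref{thm:main} covers this reading too whenever
$m_1,m_2>1$, and thus for all $d\ge2$. In the remaining case, $d=1$ with an index
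in $(1/2,1]$, the printed space contains unbounded functions. That reading cannot
be intended, since Remark A.1 of that paper imposes $m_1,m_2>d/2$ in order to
make all the functions continuous.
\end{remark}

\section{Details of the convergence of the constrained policy}\label{app:rl}

Since $p_n=p^*e^g$, we have $\cA_{p_n}(s)=\cA_{p^*}(s)$ for all $s$. Therefore
every policy $\pi$ in Theorems \ref{thm:opt} and \ref{thm:iter} is admissible and
satisfies $\cB^\pi V\le\cB V$, with equality if $\pi$ is $p_n$-greedy for $Q_V$.
Directly from their definitions, $\cB^\pi$ and $\cB$ are monotone and
$\gamma$-Lipschitz in the supremum norm. In particular, $(\cB^\pi)^tV\to V^\pi$
as $t\to\infty$ for every bounded measurable $V$.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
We have $\cB^\pi V^*=\cB V^*=V^*$. Hence $V^\pi=V^*$, and so $Q^\pi=Q^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iter}]
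Write $V_k=V^{\pi_k}$. Then
\[
\cB^{\pi_{k+1}}V_k=\cB V_k\ge\cB^{\pi_k}V_k=V_k,\qquad
\cB^{\pi_{k+1}}V^*\le\cB V^*=V^*.
\]
By monotonicity, the iterates of $\cB^{\pi_{k+1}}$ increase to $V_{k+1}$ when
started at $V_k$, and decrease to $V_{k+1}$ when started at $V^*$. Thus
$\cB V_k\le V_{k+1}\le V^*$, and
\[
0\le V^*-V_{k+1}\le\cB V^*-\cB V_k\le\gamma\|V^*-V_k\|_\infty .
\]
Induction on $k$ gives the claim.
\end{proof}

\end{document}
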